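# Minimax Estimation of Local Bandwidth from Level Crossings: The Effect of a Spectral Edge

Claude

*Autonomous unpublished manuscript*

***Abstract*—A stationary Gaussian signal of bandwidth $n$ is warped in time. Its local bandwidth, assumed bounded away from zero and infinity, is to be estimated from the crossings of one fixed level on a fixed interval. Pawlak, Rzepka and Miśkowicz gave a kernel estimate with mean squared error of order $n^{-4/5}$. We find the exact order of the minimax risk for two families of input spectra. If the spectral density is smooth and positive on its closed band, as for the ideal low-pass signal, the integrated risk has order $(\log n)^2/(n^2\log\log n)$ for a bandlimited local bandwidth and $n^{-2\beta/(\beta+1)}$ for a $\beta$-Hölder one. If the density decreases to zero at the band edge and its square root has a square integrable derivative, the orders are $\log n/(n\log\log n)$ and $n^{-2\beta/(2\beta+1)}$. The pointwise rates are also determined.**

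## I. Introduction

Reconstruction from level-crossing samples is helped by knowing the local bandwidth of the signal, and it is natural to infer this quantity from the density of the crossings [2]. Pawlak, Rzepka and Miśkowicz [1] did so for time-warped stationary Gaussian signals. For a positive bandlimited local bandwidth, their Theorems 1 and 2 give a kernel estimate with pointwise and integrated squared error of order $n^{-4/5}$, where $n$ is proportional to the mean number of crossings. We know of no faster published rate for this problem. The neural estimate in [3] is assessed numerically, and the deformation estimates in [4]–[6] use the values of the signal. Projection estimates of an analytic Poisson intensity were studied by Ibragimov [7], but in a Poisson model the risk cannot fall below order $1/n$.

We show that crossings can be far more informative than Poisson points of the same intensity. If the input spectrum ends with a jump, distant crossings stay in phase with each other. An estimate that uses this phase reaches squared error $n^{-2}$, up to logarithms, for a bandlimited local bandwidth. We also prove matching lower bounds for all estimates based on the crossing times. Under the assumptions of Section II, the minimax mean integrated squared error has the following exact orders.

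| Input spectrum | Bandlimited local bandwidth | $\beta$-Hölder local bandwidth |
|---|---|---|
| Hard edge (H) | $(\log n)^2/(n^2\log\log n)$ | $n^{-2\beta/(\beta+1)}$ |
| Soft edge (S) | $\log n/(n\log\log n)$ | $n^{-2\beta/(2\beta+1)}$ |

The first row covers the input used in both examples of [1]. The upper bounds in the second row come from the standard projection method and need only a variance condition. The first row and all the lower bounds are our main contribution.

Several earlier ideas lie behind the first row. Clipped Gaussian noise retains a copy of the input spectrum [8]. A spectral jump of a fully observed stationary Gaussian series can be located at a nonregular rate [9]. The exponent $\beta/(\beta+1)$ is familiar from boundary estimation in images [10]; here the boundary lies in the time-frequency plane.

Section II describes the model. Section III develops the tools on level crossings, and Section IV gives the estimates, the theorems and their proofs. Constants $c,C>0$ may depend on the fixed parameters of the model, but not on $n$, $t$ or the unknown function. We write $\asymp$ for two-sided bounds with such constants and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. Throughout, $n$ is sufficiently large.

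## II. The Time Deformation Model and the Spectral Edge

Let $Y$ be a centered stationary Gaussian process with unit variance, $C^1$ paths and covariance $r(s)=\int f(\omega)e^{i\omega s}d\omega$, where $f$ is even. We observe the times at which

$$X(t)=Y(n\theta(t)),\qquad 0\le t\le T, \tag{1}$$

crosses a fixed level $u\in\mathbb R$. The local bandwidth is $\Omega=\theta'$. By the Rice formula, the crossing intensity is $n\alpha\Omega(t)$ with $\alpha=\pi^{-1}\sqrt{-r''(0)}\,e^{-u^2/2}$. Thus the asymptotic parameter $\alpha_u$ of [1] equals $n\alpha$.

Fix $0<a<A$ and $W_0,\beta,A_1>0$. We consider two classes.

* $\mathcal B$ consists of the entire functions of exponential type at most $W_0$ with $0\le\Omega\le A$ on $\mathbb R$ and $\Omega\ge a$ on $[0,T]$. This is the positive bandlimited class of [1] with uniform bounds imposed.
* $\mathcal H_\beta$ consists of the functions $\Omega:[0,T]\to[a,A]$ whose derivative of order $\lceil\beta\rceil-1$ is Hölder with exponent $\beta+1-\lceil\beta\rceil$ and constant $A_1$.

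For either class $\mathcal F$, put

$$\mathrm{MSE}^*(t;\mathcal F)=\inf_{\widehat\Omega}\sup_{\Omega\in\mathcal F}\mathbb E[\widehat\Omega(t)-\Omega(t)]^2,\qquad \mathrm{MISE}^*(\mathcal F)=\inf_{\widehat\Omega}\sup_{\Omega\in\mathcal F}\mathbb E\int_0^T[\widehat\Omega-\Omega]^2 .$$

The infima run over all measurable functions of the crossing times, with $f,u,n$ known.

We use three conditions on the input.

**(H)** The density $f$ vanishes outside $[-1,1]$, and is positive and $C^2$ on $[-1,1]$.

**(S)** The density $f$ vanishes outside $[-1,1]$, is positive and nonincreasing on $[0,1)$, and $\sqrt f$ belongs to the Sobolev space $H^1(\mathbb R)$.

**(V)** The crossing process $N^Y$ of $Y$ satisfies $\operatorname{Var}\int b\,dN^Y\le C\int b^2$ for all bounded, compactly supported $b$.

**Example 1.** The flat spectrum $f=\frac12$ on $[-1,1]$ satisfies (H). It is the input of Examples 1 and 2 in [1], with $\omega_0=n$. The raised cosine $f(\omega)=\cos^2(\pi\omega/2)$ on $[-1,1]$ satisfies (S).

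In [1] the centered counting process is treated as a martingale, which would give (V) with equality and $C=\alpha$. The variance of crossing counts is in general not of this Poisson form [11], and we use no martingale property.

## III. What Level Crossings Reveal

### A. Stationary Signals

Under (H) or (S), write $Y$ as a moving average of a white noise $dB$:

$$Y(z)=\int k(z-v)\,dB(v),\qquad k(z)=\frac1{\sqrt{2\pi}}\int_{-1}^1\sqrt{f(\omega)}\,e^{i\omega z}d\omega. \tag{2}$$

This is a random entire function. Let $PW$ be the space of $L^2$ functions with spectrum in $[-1,1]$. For real $x$, put $k_*(x)=\sup_{|z-x|\le12}(|k(z)|+|k'(z)|)$. Then

$$k_*(x)\le \frac{C}{1+|x|}\ \text{ under (H)},\qquad \int(1+x^2)k_*(x)^2dx<\infty\ \text{ under (S)}. \tag{3}$$

The first bound follows by integration by parts. The second follows from Cauchy's estimates and the area mean value inequality, because $k(z)$ and $zk(z)$ lie in $PW$.

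**Lemma 1.** *(i) Under (H) there is $b_u>0$ such that, as $|s|\to\infty$,*

$$\operatorname{Cov}\big(\operatorname{sgn}(Y(0)-u),\operatorname{sgn}(Y(s)-u)\big)=2b_u\frac{\sin s}{s}+O(s^{-2}).$$

*(ii) Condition (S) implies (V).*

*Proof.* (i) The Hermite expansion gives the covariance as $c_1^2r(s)+O(r(s)^2)$, where $c_1=\sqrt{2/\pi}\,e^{-u^2/2}$. Two integrations by parts give $r(s)=2f(1)\sin(s)/s+O(s^{-2})$.

(ii) Crossing counts of a smooth stationary Gaussian process have finite variance. Their second factorial moment density $\alpha_2(s)$ is therefore locally integrable, and it is given by the Rice formula [12, Ch. 3]. For large $|s|$, that formula is a smooth function of $(r,r',r'')(s)$ which equals $\alpha^2$ at the origin. By (3), $k,k'\in L^1\cap L^2$. Hence $r=k*k$, $r'$ and $r''$ are integrable and tend to zero, and so $\alpha_2-\alpha^2\in L^1$. Now apply Young's inequality to

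$$\operatorname{Var}\int b\,dN^Y=\alpha\int b^2+\iint b(s)b(s')\,[\alpha_2(s-s')-\alpha^2]\,ds\,ds'.\qquad\blacksquare$$

The next lemma is the key to the lower bounds. It splits an analytic perturbation of $Y$ into a shift of the driving noise and a multiple of $Y-u$. The latter does not move the crossings. The proof uses Hermite's interpolation integral with a randomized contour.

Let $D$ be the Malliavin derivative with respect to $B$. Let $\mathbb D^{1,p}$ be the associated Sobolev space, with norm $\|G\|_{1,p}=\|(|G|^2+\|DG\|^2)^{1/2}\|_p$ for scalar or Hilbert-valued $G$. We use the product rule, the chain rule for Lipschitz maps, and the integration by parts bound [13, §§1.2–1.3]

$$|\mathbb E\langle DG,\xi\rangle|\le\|G\|_2\|\xi\|_{1,2},\qquad G\in\mathbb D^{1,2},\ \xi\in\mathbb D^{1,2}(L^2(\mathbb R)). \tag{4}$$

Area measure on $\mathbb C$ is written $d^2w$.

**Lemma 2.** *Assume (H) or (S). Let $J$ be a compact interval and $\mathcal V$ its open $2$-neighborhood in $\mathbb C$. Let $g(w)$ be the Wiener integral of an $L^2$-valued kernel that is holomorphic in $w\in\mathcal V$ and real for $w\in J$. Suppose that $\|g\|_{\mathcal V}^2:=\int_{\mathcal V}\mathbb E|g|^2d^2w<\infty$. Then there are real random functions $\xi,q$ such that*

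$$g=k*\xi+(Y-u)q\ \text{ on }J,\qquad \|\xi\|_{1,2}+\sup_{x\in J}\|q(x)\|_2\le C\|g\|_{\mathcal V},$$

*where $C$ does not depend on $J$ or $g$.*

*Proof.* Write $U=Y-u$.

*Step 1: circles avoiding the zeros.* Let $j$ range over the integers within distance $1/2$ of $J$. Put

$$m_j(\varrho)=\min_{|w-j|=\varrho}|U(w)|,\qquad \Lambda_j=\int_{0.6}^{0.9}m_j(\varrho)^2d\varrho .$$

We claim that $1/\Lambda_j$ has all moments. The minimum modulus theorem [14, Ch. I, Thm. 11] gives an absolute constant $N_0$ with the following property. If $\Psi$ is holomorphic in $|z|\le11$ and $\Psi(0)=1$, then $|\Psi|\ge(\max|\Psi|)^{-N_0}$ in $|z|\le2$, outside discs whose radii sum to at most $0.1$.

Let $M_1$ and $M_2$ be the maxima of $|U|$ on the discs of radii $1$ and $12$ about $j$. Apply the theorem around a point where $M_1$ is attained. Some circle $|w-j|=\varrho\in[0.6,0.9]$ misses the exceptional discs. Since $m_j$ is bounded by $M_2$ and is $M_2$-Lipschitz,

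$$\Lambda_j\ge cM_2^{-1}\big[M_1(M_1/M_2)^{N_0}\big]^3 .$$

The Gaussian supremum $M_2$ has all moments. Also $\mathbb P(M_1\le\epsilon)\le C_N\epsilon^N$ for every $N$, because the values of $Y$ at $N$ distinct real points have a bounded density. This proves the claim, uniformly in $j$ by stationarity.

Approximating the minimum by finite minima shows that $\|Dm_j(\varrho)\|\le C$. Hence $m_j(\varrho)$ and $1/\Lambda_j$ are bounded in every $\mathbb D^{1,p}$. The same holds for $m_j(|w-j|)^2/U(w)$, defined as zero where $U(w)=0$. Indeed, it is the value at $(m_j(|w-j|),U(w))$ of the Lipschitz map $(m,z)\mapsto\min(|m|,|z|)^2/z$.

*Step 2: interpolation.* Let $\pi_j$ be the probability density $m_j^2/\Lambda_j$ on $[0.6,0.9]$, extended by zero, and let $\Pi_j$ be its distribution function. Define

$$F(w)=\frac{g(w)}{2\pi}\sum_j\frac{w-j}{|w-j|}\,\frac{\pi_j(|w-j|)}{U(w)}\prod_{l\ne j}\Pi_l(|w-l|).$$

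This function is supported in $\mathcal V\cap\{|\operatorname{Im}w|<1\}$, at distance at least $0.1$ from $J$. At each $w$ at most two terms are nonzero, and each has at most two factors $\Pi_l\neq1$. Step 1 and Hölder's inequality give

$$\|F(w)\|_{1,4}\le C\|g(w)\|_2. \tag{5}$$

Given $Y$, draw independent radii with densities $\pi_j$. Let $\Gamma$ be the boundary of the union of the corresponding discs about the points $j$. In polar coordinates, $\int FU\Psi\,d^2w$ is the average over the radii of $(2\pi i)^{-1}\oint_\Gamma g\Psi\,dw$. Put

$$h(z)=\int F(w)\frac{U(w)-U(z)}{w-z}\,d^2w,\qquad q(z)=\int\frac{F(w)}{w-z}\,d^2w .$$

Cauchy's formula, with $\Psi(w)=1/(w-z)$, yields

$$h=g-Uq\ \text{ on }J,\qquad h=-Uq\ \text{ on }\{\operatorname{Im}z=2\}. \tag{6}$$

Since $F(\bar w)=\overline{F(w)}$, the function $h$ is real on $\mathbb R$ and $q$ is real on $J$. The asserted bound on $q$ follows from (5) and the Cauchy–Schwarz inequality. As a function of $z$, the divided difference is a Gaussian element of $PW$ with uniformly bounded second moment. Thus $h\in\mathbb D^{1,2}(PW)$.

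*Step 3: the norm of $h$.* The Hilbert transform is bounded on $L^2(\mathbb R;E)$ when $E$ is a closed subspace of a Hilbert-valued $L^4$ space [15, Chs. 4–5]. We take $E=\mathbb D^{1,4}$. Convolution with $1/(x+iy)$, $y>0$, is a constant multiple of the projection onto positive frequencies followed by Poisson smoothing. Applying this on each horizontal line and using (5), we get

$$\int\|q(x+2i)\|_{1,4}^2dx\le C\|g\|^2_{\mathcal V}. \tag{7}$$

For $0\le\sigma<1$, define $Y_\sigma$ by (2) with the frequency integral restricted to $[-1,-\sigma]$. Then $\|Y_\sigma(x+2i)\|_{1,4}^2\le C\int_\sigma^1f$.

On the line $\operatorname{Im}z=2$, the product $(U-Y_\sigma)q$ has no spectrum below $-\sigma$. To see this, expand $B$ in an orthonormal basis. The partial sums of $U-Y_\sigma$ have spectrum in $[-\sigma,1]$ and converge in probability in $L^2(dx/(1+x^2))$. The function $q(x+2i)$ has spectrum in $[0,\infty)$ and is almost surely $O((1+|x|)^{-1})$, so the products converge in $L^2$.

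Let $\hat h$ be the unitary Fourier transform of $h$. Plancherel's theorem, (6) and (7) now give

$$\int_\sigma^1\|\hat h(-\omega)\|_{1,2}^2d\omega\le\int\|(Y_\sigma q)(x+2i)\|^2_{1,2}dx\le C\|g\|_{\mathcal V}^2\int_\sigma^1f. \tag{8}$$

Set $f_0=1$ under (H) and $f_0=f$ under (S). On $[0,1)$ we have $f_0\asymp f$, and $1/f_0$ is nondecreasing. So, almost everywhere, $1/f_0$ is a positive mixture of the indicators of the intervals $(\sigma,1)$. Integrate (8) against the mixing measure. Since $h$ is real, this gives

$$\int_{-1}^1\|\hat h(\omega)\|_{1,2}^2\,f(\omega)^{-1}d\omega\le C\|g\|_{\mathcal V}^2 .$$

Define $\xi$ by $\hat\xi=\hat h/\sqrt{2\pi f}$ on $(-1,1)$ and $\hat\xi=0$ elsewhere. Then $h=k*\xi$. $\blacksquare$

### B. Warped Signals and Their Signs

From now on we use the fast time $x=nt\in I_n=[0,nT]$ and put

$$\tau(x)=n\theta(x/n),\qquad S(x)=\operatorname{sgn}\big(Y(\tau(x))-u\big).$$

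Thus $\tau'(x)=\Omega(x/n)$. The crossings determine $S$ almost everywhere, up to a global sign, so quadratic forms in $S$ are observable.

**Lemma 3.** *Assume (H). Let $\tau'\ge a$ on an interval $I$, and let $\bar S$ be the average of $S$ over $I$. Let $G\in L^2(I^2)$ be real and symmetric, and let it vanish for $|x-y|\le2\pi/a$. Then, for $p\ge2$,*

$$\Big\|\iint G(x,y)\big[(S(x)-\bar S)(S(y)-\bar S)-\operatorname{Cov}(S(x),S(y))\big]dx\,dy\Big\|_p\le Cp\|G\|_{L^2}.$$

*Proof.* Put $\eta=S-\mathbb ES$ and $d=4\pi/a$. First take finitely many points $x_j$ with gaps at least $d/2$, and write $\eta_j=\eta(x_j)$. Ingham's inequality [16] states that $\int_{-1}^1|\sum b_je^{is_j\omega}|^2d\omega\asymp\sum|b_j|^2$ when the $s_j$ are $2\pi$-separated. So the covariance matrix of $(Y(\tau(x_j)))_j$ has its eigenvalues in $[c,C]$.

We split this covariance, as is done for linear forms in [17]. Write $Y(\tau(x_j))=V_j+\sqrt c\,Z_j$, where the $Z_j$ are independent standard normals, independent of the Gaussian vector $V$. Then $\eta_j=\varepsilon_j+v_j$ with $v_j=\mathbb E[\eta_j\mid V]$. Given $V$, the $\varepsilon_j$ are independent, centered and bounded. The vector $v$ is a centered $C$-Lipschitz image of a standard Gaussian vector. Hoeffding's inequality and Gaussian concentration give

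$$\|b^\top\varepsilon\|_p+\|b^\top v\|_p\le C\sqrt p\,|b|. \tag{9}$$

Let $\mathsf M$ be a matrix with zero diagonal. The Hanson–Wright inequality bounds the $L^p$ norm of a centered quadratic form by $Cp\|\mathsf M\|_F$, where $\|\cdot\|_F$ is the Frobenius norm. It holds for independent centered bounded coordinates [18], and for centered vectors whose Lipschitz functions have subgaussian concentration [19]. It therefore applies to $\varepsilon^\top\mathsf M\varepsilon$, whose conditional mean given $V$ is zero, and to $v^\top\mathsf Mv$. For the cross term, use Hoeffding's inequality given $V$, and then (9) for each coordinate of $(\mathsf M+\mathsf M^\top)v$. Altogether,

$$\Big\|\sum \mathsf M_{jl}(\eta_j\eta_l-\mathbb E\eta_j\eta_l)\Big\|_p\le Cp\|\mathsf M\|_F. \tag{10}$$

In the double integral, substitute $x=s+jd$ and $y=s+s'+ld$, with $0\le s<d$ and $|s'|\le d/2$. The terms with $j=l$ vanish. Choose a set $\mathcal J$ of indices by fair coin tosses. The sum over $j\ne l$ is four times the average over $\mathcal J$ of the sum over $j\in\mathcal J$, $l\notin\mathcal J$. The points in each such sum are $d/2$-separated. Apply (10) and integrate over $s,s'$ to obtain

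$$\Big\|\iint G\,[\eta(x)\eta(y)-\mathbb E\eta(x)\eta(y)]\Big\|_p\le Cp\|G\|_{L^2}.$$

In the same way, (9) gives $\|\int b\eta\|_p\le C\sqrt p\|b\|_{L^2}$.

Finally, $S-\bar S=\eta-\bar\eta$. The two remaining terms are $-2\bar\eta\iint G(x,y)\eta(x)$ and $\bar\eta^2\iint G$. They obey the required bound because $\|\bar\eta\|_{2p}\le C\sqrt{p/|I|}$, $\|\int G(\cdot,y)dy\|_{L^2}\le|I|^{1/2}\|G\|_{L^2}$ and $|\iint G|\le|I|\|G\|_{L^2}$. $\blacksquare$

### C. Information in the Counting Process

Put $\Omega_0=(a+A)/2$ and $\rho=8/\Omega_0$. Let $\mathcal U$ be the open $\rho$-neighborhood of $I_n$ in $\mathbb C$. Call $\phi$ *admissible* if it is holomorphic on $\mathcal U$, real on $I_n$, and $|\phi'|\le\Omega_0/2$ on $\mathcal U$. Let $\mathbb P_\phi$ be the law of the crossings of $Y(\Omega_0x+\phi(x))$ on $I_n$.

With $\phi^*(x)=\sup_{|z-x|<\rho}|\phi'(z)|$, define

$$[\phi]^2=\begin{cases}\displaystyle\int_{I_n}(\phi^*)^2+\iint_{I_n^2}\frac{(\phi(x)-\phi(y))^2}{(x-y)^2}\,dx\,dy&\text{under (H)},\\[3mm] \displaystyle\int_{I_n}(\phi^*)^2&\text{under (S)}.\end{cases} \tag{11}$$

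The double integral accounts for the extra information supplied by a hard edge.

**Lemma 4.** *Assume (H) or (S). For admissible $\phi_0,\phi_1$, the total variation distance between $\mathbb P_{\phi_0}$ and $\mathbb P_{\phi_1}$ is at most $C[\phi_1-\phi_0]$.*

*Proof.* Put $\phi=\phi_1-\phi_0$ and $\tau_\epsilon(z)=\Omega_0z+\phi_0(z)+\epsilon\phi(z)$ for $0\le\epsilon\le1$. On the convex set $\mathcal U$, the map $\tau_\epsilon$ multiplies distances by factors between $\Omega_0/2$ and $3\Omega_0/2$. In particular, the image of the $\rho/2$-neighborhood of $I_n$ contains the $2$-neighborhood $\mathcal V$ of $J=\tau_\epsilon(I_n)$.

*Step 1: a coupling.* Let $\tilde\phi_0,\tilde\phi$ be the even $2nT$-periodic extensions of the restrictions of $\phi_0,\phi$ to $I_n$. Put $\tilde\tau_\epsilon(v)=\Omega_0v+\tilde\phi_0(v)+\epsilon\tilde\phi(v)$. The formula $\int b\,dB_\epsilon=\int (b\circ\tilde\tau_\epsilon)\sqrt{\tilde\tau_\epsilon'}\,dB$ defines a new white noise. Let $Y_\epsilon$ be the process (2) driven by it, and set

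$$X_\epsilon(x)=Y_\epsilon(\tau_\epsilon(x))=\int k\big(\tau_\epsilon(x)-\tilde\tau_\epsilon(v)\big)\sqrt{\tilde\tau'_\epsilon(v)}\,dB(v).$$

By (3) and dominated convergence, $\epsilon\mapsto X_\epsilon$ is continuously differentiable in $L^2(dx\otimes\mathbb P)$ on $I_n$. We drop $\epsilon$ from the notation for $\tau$. The derivative is $g\circ\tau$, where for $z\in\mathcal U$

$$g(\tau(z))=\int\Big[k'\big(\tau(z)-\tilde\tau(v)\big)\big(\phi(z)-\tilde\phi(v)\big)+k\big(\tau(z)-\tilde\tau(v)\big)\frac{\tilde\phi'(v)}{2\tilde\tau'(v)}\Big]\sqrt{\tilde\tau'(v)}\,dB(v).$$

This $g$ has the form required in Lemma 2 for the noise $B_\epsilon$. For $x\in I_n$ and $|z-x|<\rho$, we have $|\tau(z)-\tau(x)|\le12$ and $|\phi(z)-\phi(x)|\le\rho\phi^*(x)$. Averaging over such $x$ gives

$$\|g\|_{\mathcal V}^2\le C\int_{I_n}\!\int_{\mathbb R}k_*\big(\tau(x)-\tilde\tau(v)\big)^2\Big[(\phi(x)-\tilde\phi(v))^2+\tilde\phi'(v)^2+\phi^*(x)^2\Big]dv\,dx .$$

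Substitute $\tilde\tau(v)=\tau(x)+y$. For fixed $y$, the variable $v$ runs through an interval of length at most $3nT$. Hence the last two terms contribute at most $C\int_{I_n}(\phi^*)^2$.

Under (S), write the increment in the first term as an integral of the derivative. The same substitution bounds that term by $C\int y^2k_*(y)^2dy\int_{I_n}(\phi')^2$.

Under (H), the weight $k_*^2$ is at most $C/(1+(x-v)^2)$. Fold the $v$-axis onto $I_n$. No preimage of $v\in I_n$ is closer to $x$ than $v$ is, and the preimage in $[jnT,(j+1)nT]$ is at distance at least $(|j|-1)nT$. So the folded weight is still at most $C/(1+(x-v)^2)$, and the first term is bounded by a multiple of the double integral in (11).

In both cases, $\|g\|_{\mathcal V}\le C[\phi]$.

*Step 2: integration by parts.* Let $\Phi:\mathbb R^m\to[-1,1]$ be smooth with bounded derivatives, and let $b_1,\dots,b_m$ be bounded functions. Let $\chi$ be smooth and equal to $\operatorname{sgn}$ outside $[-1,1]$. Put

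$$G_{\epsilon,\delta}=\Phi\Big(\Big(\int_{I_n}b_j\,\chi\big((X_\epsilon-u)/\delta\big)dx\Big)_{j\le m}\Big).$$

Differentiate in $\epsilon$ and insert $g=k*\xi+(Y_\epsilon-u)q$ from Lemma 2. Since $\langle DY_\epsilon(s),\xi\rangle=(k*\xi)(s)$, the first summand contributes $\mathbb E\langle DG_{\epsilon,\delta},\xi\rangle$. By (4), this is at most $C[\phi]$ in absolute value.

The function $y\chi'(y)$ is bounded and supported in $[-1,1]$. So the second summand contributes at most a constant, independent of $\epsilon$ and $\delta$, times

$$\int_{I_n}\mathbb E\big[\mathbf 1(|X_\epsilon(x)-u|\le\delta)\,|q(\tau(x))|\big]dx=O(\sqrt\delta).$$

Integrate over $\epsilon$ and let $\delta\to0$. The expectations of $\Phi((\int b_jS)_{j\le m})$ under $\phi_0$ and $\phi_1$ then differ by at most $C[\phi]$, with $C$ independent of $\Phi$ and the $b_j$. Such cylinder functions determine the total variation distance between laws on $L^2(I_n)$. The crossings are a measurable function of $S$, so the lemma follows. $\blacksquare$

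## IV. Minimax Local Bandwidth Estimation

### A. The Estimates and Their Rates

Fix $t\in[0,T]$ and put $x_0=nt$. Choose a degree $K\ge1$ and a window $I\subset I_n$ of length $L$ containing $x_0$, with midpoint $x_I$ as close to $x_0$ as possible. Parametrize the window by

$$x(v)=x_I+\tfrac L2\cos(\vartheta_0+v/K),\qquad x(0)=x_0,\quad\vartheta_0\in[0,\pi].$$

Define

$$\lambda=L\Big(\frac{\sin\vartheta_0}K+\frac1{K^2}\Big),\qquad J_R=x([-R,R]),\quad R=1,2,\dots$$

The length $\lambda$ is the resolution of polynomials of degree $K$ near $x_0$. Note that $\lambda\le2L$ and $|J_R|\le\lambda R^2$.

By Lemma 1, under (H) the covariance of $S$ oscillates like $\sin(\tau(x)-\tau(y))$ and decays slowly. We fit a polynomial phase $\psi$ to this oscillation. Write $\psi_{xy}=\psi(x)-\psi(y)$ and $\ell=L^{2/3}$. Let $\iint_R$ denote integration over $x,y\in J_R$ with $|x-y|\ge\ell$. With $\bar S$ the average of $S$ over $I$, put

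$$Q_R(\psi)=\iint_R(S(x)-\bar S)(S(y)-\bar S)\frac{\sin\psi_{xy}}{x-y},\qquad Q(\psi)=\sum_{R\ge1}R^{-6}Q_R(\psi).$$

Let $\mathcal P$ be the compact set of real polynomials with $\psi(x_0)=0$, $\deg\psi'\le K$ and $a/2\le\psi'\le2A$ on $I$. Let $\widehat\psi$ be a measurable maximizer of $Q$ over $\mathcal P$. The *phase estimate* is

$$\widehat\Omega(t)=\widehat\psi{}'(x_0). \tag{12}$$

Next, let $\mathcal K$ be the reproducing kernel of the polynomials of degree at most $K$ in $L^2(I)$. With $t_j$ the crossing times, the *count estimate* is

$$\widetilde\Omega(t)=\alpha^{-1}\sum_{nt_j\in I}\mathcal K(x_0,nt_j). \tag{13}$$

Put

$$\kappa=\frac{\log n}{\log\log n},\qquad\delta_n(t)=\frac{\kappa}{n\sqrt{t(T-t)+\kappa^{-2}}}.$$

For $\mathcal B$, both estimates use $I=I_n$ and $K=\lceil2\kappa\rceil$. For $\mathcal H_\beta$, they use $K=\lceil\beta\rceil$, with $L=n^{\beta/(\beta+1)}$ in (12) and $L=n^{2\beta/(2\beta+1)}$ in (13). The phase estimate does not require knowledge of $f$, $u$ or $W_0$.

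**Theorem 1.** *Assume (H). Then, uniformly in $t\in[0,T]$,*

$$\mathrm{MSE}^*(t;\mathcal B)\asymp\delta_n(t)^2,\qquad \mathrm{MISE}^*(\mathcal B)\asymp\frac{(\log n)^2}{n^2\log\log n},$$

$$\mathrm{MSE}^*(t;\mathcal H_\beta)\asymp\mathrm{MISE}^*(\mathcal H_\beta)\asymp n^{-2\beta/(\beta+1)}.$$

*The phase estimate attains these orders.*

**Theorem 2.** *Assume (S). Then, uniformly in $t\in[0,T]$,*

$$\mathrm{MSE}^*(t;\mathcal B)\asymp\delta_n(t),\qquad \mathrm{MISE}^*(\mathcal B)\asymp\frac{\log n}{n\log\log n},$$

$$\mathrm{MSE}^*(t;\mathcal H_\beta)\asymp\mathrm{MISE}^*(\mathcal H_\beta)\asymp n^{-2\beta/(2\beta+1)}.$$

*The count estimate attains these orders, and its upper bounds hold under (V) alone.*

**Example 2.** Take the flat spectrum and a fixed $t\in(0,T)$. On $\mathcal B$, Theorem 1 replaces the order $\alpha_u^{-4/5}$ of [1] by the optimal order $\alpha_u^{-2}(\log\alpha_u/\log\log\alpha_u)^2$. On $\mathcal H_2$ it gives $\alpha_u^{-4/3}$. For the raised cosine spectrum, Theorem 2 shows that $\alpha_u^{-4/5}$ is optimal on $\mathcal H_2$, though not on $\mathcal B$.

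### B. Upper Bounds

We first relate the contrast to the error at $x_0$. For a real function $\Delta$, define

$$\mathcal D_R(\Delta)=\iint_R\frac{|e^{i\Delta_{xy}}-1|^2}{(x-y)^2},\qquad d_R(\Delta)=|J_R|\sup_{J_R}|\Delta'|,\qquad\|\Delta\|_*=\sup_{v\in\mathbb R}\frac{\lambda|\Delta'(x(v))|}{(1+|v|)^7}.$$

The functional $\mathcal D_R^{1/2}$ is subadditive and is at most $d_R$.

**Lemma 5.** *Let $K\le L^{1/48}$, and consider real polynomials $\Delta$ with $\deg\Delta'\le K$.*

*(i) For $M\ge1$ and $j\ge0$, the ball $\{\|\Delta\|_*\le M\}$ can be partitioned into at most $\exp(C(R+\log M+j)^2)$ sets of $d_R$-diameter at most $2^{-j}$.*

*(ii) We have $\sum_RR^{-6}\mathcal D_R(\Delta)\ge c\min(\|\Delta\|_*,L^{1/6})-1$.*

*Proof.* Suppose that $\|\Delta\|_*\le M$. The function $P(v)=\lambda\Delta'(x(v))$ is a trigonometric polynomial with frequencies in $[-1,1]$. Apply the maximum principle to the bounded functions $P(z)e^{\pm iz}(z\pm i)^{-7}$ in the two half-planes. It gives

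$$|P(z)|\le CM(1+|z|)^7e^{|\operatorname{Im}z|}. \tag{14}$$

(i) By Cauchy's estimate on $|z|=2R$, the Taylor coefficients of $P$ satisfy $|P_l|R^l\le CMe^{4R}2^{-l}$. Also $d_R(\Delta)\le R^2\sup_{[-R,R]}|P|$. Take $N=\lceil C(R+\log M+j)\rceil$, so that the terms with $l\ge N$ contribute at most $2^{-j}/4$ to this bound. Classify the polynomials by rounding each $P_lR^l$, $l<N$, to a multiple of $2^{-j}/(2NR^2)$. There are at most $e^{CN^2}$ classes, each of the required diameter.

(ii) Let $M=\|\Delta\|_*>0$. By periodicity, the supremum is attained at some $v_*$ with $|v_*|\le\pi K$. Put $s=1+|v_*|$ and $\nu=Ms^7/\lambda$. By (14), $|P'|\le CMs^7$ on $[v_*-1,v_*+1]$. Hence there is an absolute $c_0\in(0,1]$ such that, on $J=x([v_*-c_0,v_*+c_0])$, the derivative $\Delta'$ has constant sign and $\nu/2\le|\Delta'|\le3\nu/2$.

Put $\vartheta_*=\vartheta_0+v_*/K$. The addition formula for the cosine gives $|J|\ge cL(|\sin\vartheta_*|/K+K^{-2})$. Since $\sin\vartheta_0\le|\sin\vartheta_*|+|v_*|/K$, it follows that

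$$|J|\ge c\max(\lambda/s,\;L/K^2). \tag{15}$$

Moreover, $J\subset J_R$ for $R=\lceil s\rceil$.

Let $w=\max(\ell,4\pi/\nu)$. Suppose that $w\le|J|/4$ and that $y$ lies in the left half of $J$. As $x$ runs over $[y+w,y+2w]$, the phase $\Delta_{xy}$ sweeps an interval of length at least $\nu w/2\ge2\pi$, at speed at most $3\nu/2$. So $\int_{y+w}^{y+2w}|e^{i\Delta_{xy}}-1|^2dx\ge w/3$, and therefore $\mathcal D_R(\Delta)\ge|J|/(24w)$.

In every case, then, $\mathcal D_R(\Delta)\ge|J|/(24w)-1$. By (15),

$$R^{-6}\mathcal D_R(\Delta)\ge cs^{-6}\min(|J|\nu,|J|/\ell)-1\ge c\min(M,L^{1/3}K^{-8})-1,$$

and $L^{1/3}K^{-8}\ge L^{1/6}$. $\blacksquare$

Let $\psi_*$ be the polynomial vanishing at $x_0$ whose derivative is the Taylor polynomial of $\tau'$ at $x_0$. We take Taylor degree $K$ for $\mathcal B$ and $K-1$ for $\mathcal H_\beta$. On $\mathcal B$, Bernstein's inequality gives $|\Omega^{(j)}|\le AW_0^j$. Hence

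$$\sup_I|\psi_*'-\tau'|\le\begin{cases}A(W_0T)^{K+1}/(K+1)!=n^{-2+o(1)}&\text{on }\mathcal B,\\ C(L/n)^\beta&\text{on }\mathcal H_\beta.\end{cases} \tag{16}$$

Also $1/\lambda\asymp\delta_n(t)$ for $\mathcal B$, while $\lambda\asymp L$ for $\mathcal H_\beta$. Finally,

$$\int_0^T\delta_n^2\asymp\frac{\kappa^2\log\kappa}{n^2}\asymp\frac{(\log n)^2}{n^2\log\log n},\qquad\int_0^T\delta_n\asymp\frac\kappa n. \tag{17}$$

It is therefore enough to bound the pointwise risk by $C\lambda^{-2}$ in Theorem 1 and by $C\lambda^{-1}$ in Theorem 2.

*Proof of the upper bounds in Theorem 1.* With our choices, $K\le L^{1/48}$ and the bound in (16) is at most $C/L$. Thus $\psi_*\in\mathcal P$, the total variation of $\psi_*-\tau$ on $I$ is at most $C$, and $\mathcal D_R(\psi_*-\tau)\le C$.

*Step 1: the deterministic contrast.* For $\psi\in\mathcal P$, let

$$\mu_R(\psi)=\iint_R\operatorname{Cov}(S(x),S(y))\frac{\sin\psi_{xy}}{x-y}.$$

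Lemma 1(i) gives

$$\mu_R(\psi)=b_u\iint_R\frac{\cos(\psi_{xy}-\tau_{xy})-\cos(\psi_{xy}+\tau_{xy})}{(x-y)\tau_{xy}}+O(L\ell^{-2}).$$

The second cosine is negligible. The polynomial $\psi'+\psi_*'$ is at least $a$ and has at most $K$ intervals of monotonicity. Integration by parts shows that the integral of $e^{i(\psi+\psi_*)}$ over any subinterval of $I$ is $O(K)$. For fixed $y$, the remaining factor $e^{i(\tau-\psi_*)(x)}/((x-y)\tau_{xy})$ has supremum and total variation $O(\ell^{-2})$ on each side of the excluded interval $|x-y|<\ell$. So the second cosine contributes $O(KL\ell^{-2})=O(1)$.

Since $(x-y)\tau_{xy}\asymp(x-y)^2$, we conclude that

$$\mu_R(\psi)-\mu_R(\psi_*)\le-c\,\mathcal D_R(\psi-\tau)+C\,\mathcal D_R(\psi_*-\tau)+C\le-c\,\mathcal D_R(\psi-\psi_*)+C. \tag{18}$$

*Step 2: the fluctuations.* Put $\mathcal E_R=Q_R-\mu_R$. We have $|\sin\psi_{xy}-\sin\tilde\psi_{xy}|\le|e^{i(\psi-\tilde\psi)_{xy}}-1|$. Lemma 3 and Markov's inequality therefore give, for $p\ge2$,

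$$\mathbb P\big(|\mathcal E_R(\psi)-\mathcal E_R(\tilde\psi)|>Cp\,\mathcal D_R(\psi-\tilde\psi)^{1/2}\big)\le e^{-p}. \tag{19}$$

Fix $M\ge1$ and let $\mathcal P_M=\{\psi\in\mathcal P:\|\psi-\psi_*\|_*\le M\}$. For each $R$, take $2^{-j}$-nets $\mathcal N_j\subset\mathcal P_M$ for $d_R$ from Lemma 5(i). Apply (19), with $p$ a large multiple of $(R+\log M+j)^2$, to all pairs in $\mathcal N_j\times\mathcal N_{j+1}$. For $j=0$, apply it also to the pairs in $\{\psi_*\}\times\mathcal N_0$. The total exceptional probability is at most

$$\sum_{R\ge1}\sum_{j\ge0}e^{-(R+\log M+j)^2}\le Ce^{-(\log M)^2}.$$

The paths of $\mathcal E_R$ are $d_R$-continuous. Outside the exceptional event, summing along successive approximations of $\psi$ gives

$$|\mathcal E_R(\psi)-\mathcal E_R(\psi_*)|\le C(R+\log M)^2\big(1+\mathcal D_R(\psi-\psi_*)^{1/2}\big) \tag{20}$$

for all $R$ and all $\psi\in\mathcal P_M$.

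*Step 3: conclusion.* By (18), (20) and the arithmetic-geometric mean inequality,

$$Q(\psi)-Q(\psi_*)\le\sum_RR^{-6}\big[-c\,\mathcal D_R(\psi-\psi_*)+C(R+\log M)^4\big].$$

Suppose that $M/2<\|\psi-\psi_*\|_*\le M$. Then $M\le8AL$ by the definition of $\mathcal P$. Lemma 5(ii) bounds the last display by $-cM^{1/6}+C(1+\log M)^4$. This is negative once $M$ exceeds a constant, so such a $\psi$ cannot maximize $Q$. Hence, for these $M$,

$$\mathbb P\big(M/2<\|\widehat\psi-\psi_*\|_*\le M\big)\le Ce^{-(\log M)^2}.$$

Summing over dyadic $M$ gives $\mathbb E\|\widehat\psi-\psi_*\|_*^2\le C$. Since $|\widehat\Omega(t)-\Omega(t)|\le\|\widehat\psi-\psi_*\|_*/\lambda+C/L$, the risk is at most $C\lambda^{-2}$. $\blacksquare$

*Proof of the upper bounds in Theorem 2.* By Lemma 1(ii), it suffices to assume (V). Let $p_j$ be the orthonormal Legendre polynomials. The classical Christoffel function estimate [20] is

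$$\sum_{j=0}^Kp_j(y)^2\asymp\frac{K}{\sqrt{1-y^2}+1/K},\qquad|y|\le1. \tag{21}$$

Thus $\int_I\mathcal K(x_0,x)^2dx=\mathcal K(x_0,x_0)\asymp1/\lambda$. By (V) and a change of variables, $\operatorname{Var}\widetilde\Omega(t)\le C/\lambda$.

By the Rice formula, $\mathbb E\widetilde\Omega(t)=\int_I\mathcal K(x_0,x)\tau'(x)dx$. The kernel reproduces $\psi_*'$ and has $L^1$ norm at most $C\sqrt{L/\lambda}\le CK$. So the bias is at most $CK$ times the bound in (16). For both classes its square is $O(1/\lambda)$. $\blacksquare$

### C. Lower Bounds

*Proof of the lower bounds in Theorems 1 and 2.* We first give a general reduction. Take finitely many entire functions $e_j$, real on $\mathbb R$, and put

$$\theta_\zeta(t)=\Omega_0t+n^{-1}\sum_j\zeta_je_j(t),\qquad\phi_\zeta(x)=\sum_j\zeta_je_j(x/n).$$

Suppose that:

(a) whenever $\max_j|\zeta_j|\le2$, the function $\phi_\zeta$ is admissible and $\theta_\zeta'$ belongs to the class;

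(b) $[\phi_\zeta]\le C|\zeta|$ for all $\zeta$, where $|\zeta|$ is the Euclidean norm.

Let $\varpi$ be the product prior with coordinate density $\cos^2(\pi s/2)$ on $[-1,1]$. We claim that the Bayes risk $\mathcal R(t)$ of every estimate of $\theta_\zeta'(t)$ satisfies

$$\mathcal R(t)\ge cn^{-2}\sum_je_j'(t)^2. \tag{22}$$

The Fisher information of $\varpi$ in any unit direction is $\pi^2$, so $\|\varpi(\cdot+v)-\varpi\|_{L^1}\le\pi|v|$. By Lemma 4, for $|v|\le1$ the joint laws

$$\varpi(\zeta)d\zeta\,\mathbb P_{\phi_\zeta}\qquad\text{and}\qquad\varpi(\zeta+v)d\zeta\,\mathbb P_{\phi_{\zeta+v}}$$

are within $C|v|$ in total variation. Take $v$ parallel to $(e_j'(t))_j$, with constant length small enough that this distance is at most $1/2$.

Put $s=n^{-1}\sum_jv_je_j'(t)$, and let $Z$ be the estimate minus $\theta'_\zeta(t)$. Then $\mathcal R(t)$ equals $\mathbb EZ^2$ under the first law and $\mathbb E(Z-s)^2$ under the second. Since $Z^2+(Z-s)^2\ge s^2/2$, we get $2\mathcal R(t)\ge s^2/4$, which is (22).

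The prior does not depend on $t$, so (22) can also be integrated over $[0,T]$. It remains to choose the $e_j$.

*The Hölder class.* Let $h=n^{-1/(\beta+1)}$ under (H) and $h=n^{-1/(2\beta+1)}$ under (S), and put $L=nh$. For a small constant $\epsilon>0$, take

$$e_j(t)=\epsilon Lh^\beta e^{-(t/h-j)^2},\qquad0\le j\le T/h+2 .$$

When $\max|\zeta_j|\le2$, we have $\theta_\zeta'(t)=\Omega_0+\epsilon h^\beta\Psi(t/h)$, where $\Psi$ and each of its derivatives are uniformly bounded. For all $\zeta$,

$$|\phi_\zeta(x)|/L+\phi_\zeta^*(x)\le Ch^\beta\sum_j|\zeta_j|e^{-|x/L-j|}.$$

These facts give (a). They also give $\int(\phi_\zeta^*)^2\le CLh^{2\beta}|\zeta|^2\le C|\zeta|^2$. Under (H), Plancherel's theorem bounds the double integral in (11) by

$$C\|\phi_\zeta\|_{L^2(\mathbb R)}\|\phi'_\zeta\|_{L^2(\mathbb R)}\le CL^2h^{2\beta}|\zeta|^2=C|\zeta|^2 .$$

So (b) holds. For each $t$, some index satisfies $j-t/h\in[1,2]$. Hence (22) gives $\mathcal R(t)\ge ch^{2\beta}$, which is the asserted order in both theorems.

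*The bandlimited class.* Put $m=\lfloor\kappa/3\rfloor$ and

$$y(t)=\frac{\sin\big(W_0(t-T/2)/m\big)}{\sin\big(W_0T/(2m)\big)} .$$

This maps $[0,T]$ onto $[-1,1]$, with $y'\asymp1$ and $1-y^2\asymp t(T-t)$ there. A polynomial in $y(t)$ of degree at most $m$ has its frequencies in $[-W_0,W_0]$. On $|\operatorname{Im}t|\le1$ we have $|y(t)|\le Cm$. So the Chebyshev and Legendre polynomials of degree at most $m$, evaluated at $y(t)$, are bounded there by $(Cm)^m=n^{1/3+o(1)}$. On $|\operatorname{Im}t|\le1/2$, the same bound holds for their first two $t$-derivatives.

Under (S), take $e_j'(t)=\sqrt n\,p_j(y(t))$ for $0\le j\le m$. On the strip $|\operatorname{Im}x|\le\rho$,

$$|\phi_\zeta'|\le n^{-1/6+o(1)}|\zeta|,\qquad|\phi_\zeta''|\le n^{-7/6+o(1)}|\zeta| .$$

The first bound gives (a). The second, together with

$$\int_{I_n}(\phi_\zeta')^2=\int_0^T\Big(\sum_j\zeta_jp_j(y(t))\Big)^2dt\le C|\zeta|^2,$$

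gives (b). By (21) and (22), $\mathcal R(t)\ge c\,\delta_n(t)$.

Under (H), take the scaled Chebyshev polynomials $e_j(t)=j^{-1/2}\cos(j\arccos y(t))$ for $1\le j\le m$. Now $|\phi_\zeta'|\le n^{-2/3+o(1)}|\zeta|$ on the same strip. This gives (a), and it bounds the first term of (11) by $o(1)|\zeta|^2$.

In the double integral, change variables from $x$ to $y(x/n)$, which costs a constant factor, and then put $y=\cos\vartheta$. For $\vartheta,\vartheta'\in[0,\pi]$,

$$\frac{\sin\vartheta\sin\vartheta'}{(\cos\vartheta-\cos\vartheta')^2}\le\frac1{4\sin^2((\vartheta-\vartheta')/2)} .$$

With $\Psi(\vartheta)=\sum_j\zeta_jj^{-1/2}\cos j\vartheta$, Parseval's identity gives

$$\iint_{[0,2\pi]^2}\frac{(\Psi(\vartheta)-\Psi(\vartheta'))^2}{4\sin^2((\vartheta-\vartheta')/2)}\,d\vartheta\,d\vartheta'=2\pi^2|\zeta|^2 .$$

So (b) holds. Finally, with $y(t)=\cos\vartheta$,

$$\sum_je_j'(t)^2\ge c\sum_{j=1}^mj\,\frac{\sin^2j\vartheta}{\sin^2\vartheta}\ge\frac{cm^2}{\sin^2\vartheta+m^{-2}} .$$

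If $\sin\vartheta\ge4/m$, the last step follows from the summation by parts bound $|\sum_{j\le m}j\cos2j\vartheta|\le m/\sin\vartheta$. Otherwise it follows from $|\sin j\vartheta/\sin\vartheta|\ge2j/\pi$ for $j\le m/4$. Thus (22) gives $\mathcal R(t)\ge c\,\delta_n(t)^2$.

The integrated bounds follow from (17). $\blacksquare$

## V. Concluding Remarks

The shape of the spectrum at the band edge decides how accurately crossings determine the local bandwidth. Under (S), smoothing the crossing counts is optimal in order. Under (H), the optimal pointwise risk has the square of that order, and fitting a phase attains it.

The theorems concern exactly observed crossing times and do not give sharp constants. The phase estimate maximizes a nonconcave function, and we do not claim an efficient algorithm for it. Edges of the form $f(\omega)\asymp(1-|\omega|)^p$ with $0<p\le1$ fall between (H) and (S), and their minimax rates are not determined here.
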